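# ON THE SMOOTHNESS NEEDED FOR STABLE PROJECTION METHODS TO CONVERGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether uniform stability of the projected equations forces a continuous nonlinear equation to have a solution, and so forces the projection method to converge. For nested orthogonal projections in a real, separable, infinite dimensional Hilbert space, this is true for all operators with a given local modulus of continuity $\omega$ if and only if $\int_0^1 t\,\omega(t)^{-4}dt=\infty$. Thus Hölder exponent $1/2$ suffices, and no smaller exponent does. We also find the exact criterion for coordinate projections in $\ell_p$ and the exact Hölder exponent in $L_r$, $1<p,r<\infty$. For locally Lipschitz operators the implication holds in real Banach spaces whenever the projections and their adjoints converge strongly to the identity.

*Mathematics Subject Classification.* 47J25, 65J15, 46B80.

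*Key words and phrases.* Projection method, stability, nondifferentiable operator, modulus of continuity.

## 1. Introduction

We study the equation

$$T(x):=F(x)+G(x)=0,\qquad x\in U=U(x_0,R). \tag{1}$$

Here $U$ is an open ball of a real Banach space $E$, with $U=E$ when $R=\infty$. The operator $T$ is continuous and takes values in a real Banach space $\hat E$. In applications $F$ is differentiable and $G$ is not.

Building on Chen and Yamamoto [6] and Moret [12], Argyros [1] treated (1) by the inexact Newton-like iteration

$$x_{k+1}=x_k+y_k,\qquad PA(x_k)y_k=-T(x_k)+r_k, \tag{2}$$

in which $A(x)$ approximates $F'(x)$ and $P$ is a projection. His purpose was to obtain a solution of (1), without assuming that one exists, from finite linear systems and bounds on projected quantities. The proof in [1] arrives at $PT(x^*)=0$ and then infers $T(x^*)=0$. A single projection does not justify this inference, as $T(u,v)=(u,1)$, $P(u,v)=(u,0)$ shows. We ask when a sequence of projections does yield a solution.

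Let $E_n\subset E$ be finite dimensional subspaces, and let $P_n$ be bounded linear projections in $\hat E$ of rank $\dim E_n$. We assume that

$$\operatorname{dist}(x,E_n)\to0,\qquad \|P_ny-y\|\to0,\qquad \|P_n^*y^*-y^*\|\to0 \tag{3}$$

for all $x\in E$, $y\in\hat E$, $y^*\in\hat E^*$. The last condition follows from the second for orthogonal projections. It also holds for the partial sum projections of a basis of a reflexive space. The projected equations

$$P_nT(x)=0,\qquad x\in E_n\cap U, \tag{4}$$

are called *stable* if, with $c>0$ independent of $n$,

$$\|P_nT(x)-P_nT(y)\|\ge c\|x-y\|,\qquad x,y\in E_n\cap U. \tag{5}$$

For linear equations it is classical that (3) and (5) give both existence and convergence; see [9] for the linear theory. The nonlinear theory is due to Browder [5] and Petryshyn [13]; see also [15, Chapter 34]. It shows that, for a continuous stable operator on $E$, surjectivity, A-properness and convergence of the method for all right hand sides are equivalent. One of these three properties must then be supplied by further structure, such as monotonicity, compactness, weak continuity or differentiability. We know of no earlier result deciding whether any further assumption is needed, even in Hilbert space.

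We show that one is needed, and that a modulus of continuity can serve. By a *modulus* we mean a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We say that $T$ has *local modulus* $\omega$ if every point has a neighborhood on which, for some $M>0$,

$$\|T(x)-T(y)\|\le M\omega(\|x-y\|). \tag{6}$$

If $F$ is continuously differentiable, this is a condition on $G$ alone.

Our main result is Theorem 4. For coordinate projections in $\ell_p$, $1<p<\infty$, it says that stability implies existence and convergence for all operators of local modulus $\omega$ exactly when

$$\int_0^1\frac{t^{p-1}}{\omega(t)^{p^2}}\,dt=\infty. \tag{7}$$

Sufficiency is proved in Theorem 2, in a semilocal form that also covers $L_r$ and Sobolev spaces with $1<r<\infty$. Necessity is proved in Theorem 3 by an explicit construction. Theorem 1 treats the simpler case of a locally Lipschitz term $G$, with no restriction on the size of its Lipschitz constant.

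Two known ideas enter the proofs. One is the familiar use of Ekeland's principle [8] to prove surjectivity. The other is Bourgain's obstruction [4] to embedding trees in uniformly convex spaces. The telescoping estimate in the proof of Theorem 2 adapts the Markov convexity inequality of Lee, Naor and Peres [10] and Mendel and Naor [11], and its version for countably branching trees due to Baudier and Gartland [3]. The integral in (7) is a counterpart of Tessera's condition on the compression of trees ([14]; see [3, Theorems 4 and B]).

## 2. Convergence Theorems

In this section $T$ is continuous, (3) and (5) hold, and

$$\|T(x_0)\|<cR. \tag{8}$$

Condition (8) is void when $R=\infty$. We say that *the projection method converges* if the following three statements hold.

- Equation (1) has a unique solution $x^*$.
- Equation (4) has a unique solution for all large $n$.
- Every sequence $z_n\in E_n\cap U$ with $P_nT(z_n)\to0$ converges to $x^*$.

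The last statement covers inexact solutions of (4), however they are computed.

We begin with some standard consequences of stability.

**Proposition 1.**

(a) *$\|T(x)-T(y)\|\ge c\|x-y\|$ for $x,y\in U$.*

(b) *Let $x\in U$, $v\in\hat E$ and $\|x-x_0\|+\|v\|/c<R$. For all large $n$ there is $u_n\in E_n\cap U$ with $P_nT(u_n)=P_n(T(x)+v)$, and $\limsup\|u_n-x\|\le\|v\|/c$. If $\{T(u_n)\}$ is bounded, it converges weakly to $T(x)+v$.*

(c) *If* (1) *has a solution $x^*$, the projection method converges.*

**Proof.** The $P_n$ are uniformly bounded. Hence $P_nT(\xi_n)\to T(x)$ whenever $\xi_n\to x\in U$. Part (a) follows by passing to the limit in (5).

For (b), take $\xi_n\in E_n$ with $\xi_n\to x$, and fix $\rho$ with $\|v\|/c<\rho<R-\|x-x_0\|$. For large $n$, the closed ball of $E_n$ with center $\xi_n$ and radius $\rho$ lies in $U$. By invariance of domain, $P_nT$ maps its interior onto an open subset of $P_n\hat E$. By (5), the image of its boundary is at distance at least $c\rho$ from $P_nT(\xi_n)$. By connectedness, the image of the ball contains the open ball of $P_n\hat E$ of radius $c\rho$ about $P_nT(\xi_n)$. Since

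$$\|P_n(T(x)+v)-P_nT(\xi_n)\|\to\|v\|<c\rho,$$

the points $u_n$ exist, and (5) gives the stated bound. Finally, $w_n=T(u_n)-T(x)-v$ satisfies $y^*(w_n)=(y^*-P_n^*y^*)(w_n)$, which tends to zero if $\{w_n\}$ is bounded.

For (c), uniqueness follows from (a) and (5). Equation (4) is solvable by (b) with $x=x^*$, $v=0$. If $\xi_n$ is a nearest point of $E_n$ to $x^*$, then for large $n$

$$\|z_n-x^*\|\le\|\xi_n-x^*\|+c^{-1}\big(\|P_nT(z_n)\|+\|P_nT(\xi_n)\|\big), \tag{9}$$

and the right hand side tends to zero. ∎

It remains to prove existence. The next proposition describes what happens if existence fails.

**Proposition 2.** *Suppose that* (1) *has no solution, and let $|\cdot|$ be an equivalent norm on $\hat E$. Then there are a closed ball $B=\bar U(a,\rho)\subset U$, $\rho>0$, and a point $b\ne T(a)$ such that*

$$|T(x)-b|\ge|T(a)-b|-\frac c2\|x-a\|,\qquad x\in B. \tag{10}$$

**Proof.** Let $V$ be the open ball of $\hat E$ with center $T(x_0)$ and radius $cR$. By Proposition 1(a) and completeness, $T(U)\cap V$ is closed in $V$. It is nonempty and, by (8), omits the point $0\in V$. Since $V$ is connected, some $T(a_0)$ is a limit of points outside $T(U)$.

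Choose $\bar U(a_0,\rho_0)\subset U$, and then $b\notin T(U)$ with $|T(a_0)-b|<c\rho_0/2$. Apply Ekeland's principle [8] to $|T(\cdot)-b|$ on this ball. It gives a point $a$ such that (10) holds on the whole ball and $\frac c2\|a-a_0\|\le|T(a_0)-b|$. Thus $a$ is an interior point, and we take for $B$ a small ball about it. ∎

**Theorem 1.** *Assume that*

$$\limsup_{x\to a}\frac{\|T(x)-T(a)\|}{\|x-a\|}<\infty\qquad\text{for every }a\in U,$$

*as is the case when $F$ is Fréchet differentiable and $G$ is locally Lipschitz. Then the projection method converges.*

**Proof.** By (3), $\hat E^*$ is separable. Hence $\hat E$ has an equivalent norm $|\cdot|\ge\|\cdot\|$ that is Fréchet differentiable away from zero [7, Chapter II]. Suppose that (1) has no solution, and take $a,b$ from Proposition 2. Put $y=T(a)-b$ and $v=-y/|y|$. The derivative $y^*$ of $|\cdot|$ at $y$ satisfies $y^*(v)=-1$.

For small $s>0$, Proposition 1(b) gives points $u_n$ such that

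$$\limsup\|u_n-a\|\le s/c,\qquad \limsup\|T(u_n)-T(a)\|=O(s),$$

and $T(u_n)-T(a)\to sv$ weakly. Differentiability of the norm yields

$$\limsup|T(u_n)-b|\le|y|-s+o(s).$$

But (10) gives $\liminf|T(u_n)-b|\ge|y|-s/2$, a contradiction for small $s$. So (1) has a solution, and Proposition 1(c) applies. ∎

For rougher operators the geometry of the spaces matters. Let $1<q\le p<\infty$. We shall require constants $\kappa,K>0$ such that

$$\lim\|x+x'+z_\iota\|^p+\kappa\lim\|z_\iota\|^p\le2^{p-1}\big(\|x\|^p+\lim\|x'+z_\iota\|^p\big), \tag{11}$$

$$\lim\|y+w_\iota\|^q\le\|y\|^q+K\lim\|w_\iota\|^q. \tag{12}$$

Here $x,x'\in E$ and $y\in\hat E$ are arbitrary, and $\{z_\iota\}\subset E$, $\{w_\iota\}\subset\hat E$ are any bounded weakly null nets for which the limits exist.

In $\ell_p$ one has $\lim\|x+z_\iota\|^p=\|x\|^p+\lim\|z_\iota\|^p$. So both conditions hold there with $q=p$, $\kappa=2^{p-1}-1$ and $K=1$.

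In closed subspaces of $L_r$, $1<r<\infty$, and hence in Sobolev spaces, they hold with $p=\max(r,2)$ and $q=\min(r,2)$. Indeed, for some $\kappa_0,K>0$ these spaces satisfy (see [2])

$$\|u+u'\|^p+\kappa_0\|u-u'\|^p\le2^{p-1}(\|u\|^p+\|u'\|^p),$$

$$\|y+w\|^q+\|y-w\|^q\le2\|y\|^q+K\|w\|^q.$$

Weak lower semicontinuity of the norm gives $\lim\|z_\iota\|\le2\liminf\|x-x'-z_\iota\|$ and $\|y\|\le\liminf\|y-w_\iota\|$, and (11) and (12) follow.

We also need a discrete form of the integral condition.

**Proposition 3.** *Let $\omega$ be a modulus and $0<\gamma\le\omega(1)^q$. Define $t_i$ by $\omega(t_i)^q=\gamma2^{-i}$, $i\ge0$. Then $\int_0^1t^{p-1}\omega(t)^{-pq}dt$ is finite if and only if $\sum_i(2^it_i)^p$ is finite.*

**Proof.** Splitting the integral at the points $t_i$ shows that it is finite exactly when $\Sigma=\sum_j2^{jp}(t_j^p-t_{j+1}^p)$ is finite. Moreover

$$\sum_i2^{ip}t_i^p=\sum_j(t_j^p-t_{j+1}^p)\sum_{i\le j}2^{ip},$$

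which lies between $\Sigma$ and $2\Sigma$. ∎

**Theorem 2.** *Let $E$ and $\hat E$ be reflexive and satisfy* (11) *and* (12)*. Assume that $T$ has local modulus $\omega$, where*

$$\int_0^1\frac{t^{p-1}}{\omega(t)^{pq}}\,dt=\infty. \tag{13}$$

*Then the projection method converges, and $\|x^*-x_0\|\le\|T(x_0)\|/c$. For large $n$ and all $z\in E_n\cap U$,*

$$\|z-x^*\|\le d_n+c^{-1}\big(\|P_nT(z)\|+M\|P_n\|\,\omega(d_n)\big), \tag{14}$$

*where $d_n=\operatorname{dist}(x^*,E_n)$ and $M$ is the constant in* (6) *near $x^*$.*

**Proof.** By Proposition 1 and (9), only existence has to be shown. Suppose that it fails. After dividing $T$ by $c$ we may assume $c=1$.

Take $b$ and $B=\bar U(a,\rho)$ from Proposition 2, applied to the given norm. Shrink $B$ so that (6) holds on it. Put $H=T-b$, $y=H(a)$ and $v=-y/\|y\|$, and fix $0<l<\min(\|y\|,\rho/2)$.

*Step 1. A tree of projected corrections.* Let $N=2^m$ and $s=l/N$. We construct points $x(n_1,\dots,n_k)\in B$ for $0\le k\le N$ and $n_j\in\mathbb N$, starting from $x(\emptyset)=a$. Given $x=x(n_1,\dots,n_k)$ with $k<N$, apply Proposition 1(b) with the increment $sv$. After discarding finitely many terms and renumbering, we have

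$$\|x(n_1,\dots,n_k,n)-x\|\le\tfrac32s,\qquad H(x(n_1,\dots,n_k,n))\to H(x)+sv\ \text{ weakly}. \tag{15}$$

The proposition applies at each stage, because the total displacement is at most $3l/2<\rho$ and $H$ is bounded on $B$.

Regard $X_k=x(n_1,\dots,n_k)$ as a function on $\mathbb N^N$. Put $X_k=X_0$ for $k<0$ and $X_k=X_N$ for $k>N$.

Fix a free ultrafilter on $\mathbb N$. For a bounded function $Z$ on $\mathbb N^N$ with values in $\mathbb R$, $E$ or $\hat E$, define

$$\Lambda_kZ=\lim_{n_{k+1}}\cdots\lim_{n_N}Z,\qquad [Z]=\Lambda_0\|Z\|,$$

where the limits are weak limits along the ultrafilter. We set $\Lambda_k=\Lambda_0$ for $k<0$ and $\Lambda_kZ=Z$ for $k\ge N$. Then $[\,\cdot\,]$ is a seminorm, and $[\Lambda_kZ]\le[Z]$. On real functions, $\Lambda_k$ preserves inequalities and commutes with continuous operations.

An iterated limit is a limit along one product ultrafilter. We may therefore apply (11) and (12) with the first $k$ indices frozen, and then apply $\Lambda_0$. If $V,V'$ depend only on the first $k$ indices and $\Lambda_kZ=0$, this gives

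$$[V+V'+Z]^p+\kappa[Z]^p\le2^{p-1}\big([V]^p+[V'+Z]^p\big)\quad\text{in }E, \tag{16}$$

$$[V+Z]^q\le[V]^q+K[Z]^q\quad\text{in }\hat E. \tag{17}$$

For $h=1,2,4,\dots,N$, we measure the spread of the tree over $h$ generations by

$$\delta(k,h)=[X_{k+h}-\Lambda_kX_{k+h}],\qquad \delta_h^p=\frac1{2N}\sum_{k\in\mathbb Z}\delta(k,h)^p.$$

The term $\delta(k,h)$ vanishes unless $-h<k<N$, so at most $2N$ terms are nonzero.

*Step 2. An upper bound for the spread.* Put $D_h=h^{-p}\sum_k[X_{k+h}-X_k]^p$. Apply (16) with

$$V=X_k-X_{k-h},\qquad V'=\Lambda_kX_{k+h}-X_k,\qquad Z=X_{k+h}-\Lambda_kX_{k+h},$$

and sum over $k\in\mathbb Z$. The result is

$$2N\kappa\,(\delta_h/h)^p\le2^p(D_h-D_{2h}).$$

By (15), $D_1\le N(3s/2)^p$. Summing over $h$, we obtain

$$\sum_{h=1,2,4,\dots,N}\Big(\frac{N\delta_h}{h}\Big)^p\le\frac{(3l)^p}{2\kappa}. \tag{18}$$

*Step 3. A lower bound for the spread.* Put $Y_k=H(X_k)+(N-k)sv$ for $0\le k\le N$, and extend $Y_k$ to all integers as we did $X_k$. By (15), $\Lambda_kY_{k+h}=Y_k$.

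Since $B$ is closed and convex, $\Lambda_kX_{k+h}$ takes values in $B$. With $W=H(X_{k+h})-H(\Lambda_kX_{k+h})$ we have $Y_{k+h}-Y_k=W-\Lambda_kW$. Hence

$$[Y_{k+h}-Y_k]\le2[W]\le2M\omega(\delta(k,h)).$$

Now apply (17) with $V=Y_k$, $Z=Y_{k+h}-Y_k$, and sum over $k\in\mathbb Z$:

$$h\big([Y_N]^q-[Y_0]^q\big)\le K(2M)^q\sum_k\omega(\delta(k,h))^q. \tag{19}$$

We have $[Y_0]=\|y\|-l$, while (10) gives $[Y_N]\ge\|y\|-3l/4$. So the left side of (19) is at least $h\Delta$, where

$$\Delta=(\|y\|-3l/4)^q-(\|y\|-l)^q>0$$

does not depend on $N$. In particular $\delta_h>0$.

Since $\omega$ is increasing and concave and $q\le p$,

$$\omega(t)^q\le\omega(\delta_h)^q\big(1+(t/\delta_h)^p\big),\qquad t\ge0.$$

The sum in (19) is therefore at most $4N\omega(\delta_h)^q$. It follows that

$$\omega(\delta_h)^q\ge\gamma\,\frac hN,\qquad\text{where}\quad \gamma=\min\Big\{\omega(1)^q,\ \frac{\Delta}{4K(2M)^q}\Big\}.$$

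For $h=2^{-i}N$ this says that $\delta_h\ge t_i$, with $t_i$ as in Proposition 3. Thus (18) gives $\sum_{i=0}^m(2^it_i)^p\le(3l)^p/(2\kappa)$ for every $m$. By Proposition 3, this contradicts (13). ∎

## 3. A Divergence Theorem and the Exact Criterion

Let $e_1,e_2,\dots$ be the unit vectors of $\ell_p$, $1<p<\infty$. In the next theorem, $P_n$ is the coordinate projection onto $E_n=\operatorname{span}\{e_1,\dots,e_n\}$.

**Theorem 3.** *Let $\omega$ be a modulus for which the integral in* (7) *is finite. There is an odd, positively homogeneous operator $T:\ell_p\to\ell_p$ with the following properties.*

(a) *On every bounded set,* (6) *holds for some $M$.*

(b) *The stability condition* (5) *holds with $R=\infty$.*

(c) *The range of $T$ is closed and nowhere dense, and does not contain $e_1$.*

(d) *For every $n$, the solution in $E_n$ of $P_nT(x)=e_1$ is $x=e_n$.*

**Proof.** We shall compose a nonlinear shift with a change of variables that preserves every $E_n$. The shift has the required range, and the change of variables makes its projections stable.

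We may assume $\omega(1)=1$. The letter $C$ denotes constants that depend only on $p$ and $\omega$.

*Step 1. Two scalar functions.* Define $t_i$ by $\omega(t_i)^p=2^{-i}$. By Proposition 3, $\sum(2^it_i)^p<\infty$. Put

$$\alpha=\frac{p+1}2,\qquad\psi(\tau)=\Big(\frac{\tau^2}{1+\tau}\Big)^\alpha,\qquad g(\tau)=C_0\sum_{i\ge0}t_i^p\,\psi(2^i\tau),$$

with $C_0$ chosen so that $g(1)=1$.

Since $1<\alpha<p<2\alpha$, we have $\psi(\tau)\le\tau^p$ and $\int_0^\infty\psi(\tau)\tau^{-p-1}d\tau<\infty$. The function $\psi$ is convex. The quotient $\tau\psi'/\psi=\alpha(2+\tau)/(1+\tau)$ decreases from $2\alpha$ to $\alpha$, which also gives $\tau^2\psi''\le4\alpha^2\psi$. Hence the series converges and can be differentiated twice on $(0,\infty)$, and

$$\alpha g\le\tau g'\le2\alpha g,\qquad0\le\tau^2g''\le4\alpha^2g, \tag{20}$$

$$g'(\tau)\le C\tau^{p-1},\qquad\int_0^\infty g(\tau)\tau^{-p-1}d\tau<\infty. \tag{21}$$

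The inverse function $f=g^{-1}$ is concave on $[0,\infty)$, and (20) gives

$$\frac f{2\alpha}\le\tau f'\le\frac f\alpha,\qquad\tau^2|f''|\le4f. \tag{22}$$

From $g(2^{-i})\ge C_0\psi(1)t_i^p$ and the concavity of $f$ we get $f(t_i^p)\le C2^{-i}$. By monotonicity between the points $t_i$, and by concavity beyond $t_0=1$,

$$f(t^p)\le C\omega(t)^p,\qquad0\le t\le2. \tag{23}$$

Finally, let $\chi$ be $g$ or $f$, and put $\beta=(\chi')^{1/p}$. Then (20) and (22) yield

$$|\beta'(\tau)|^p=p^{-p}|\chi''(\tau)|^p\chi'(\tau)^{1-p}\le C\chi(\tau)\tau^{-p-1}. \tag{24}$$

*Step 2. Maps that rescale tails.* For $x\in\ell_p$, let $\tau_k=\tau_k(x)=\sum_{j\ge k}|x_j|^p$. For a continuous increasing function $\chi$ on $[0,\infty)$, define

$$(J_\chi x)_k=\operatorname{sgn}(x_k)\big(\chi(\tau_k)-\chi(\tau_{k+1})\big)^{1/p}.$$

Each $J_\chi$ maps $E_n$ continuously into itself. We have $\tau_k(J_gx)=g(\tau_k(x))$, and likewise for $f$. Hence $J_g$ and $J_f$ are mutually inverse. They preserve the unit sphere and fix each $e_n$.

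Call $x\in E_n$ *regular* if $x_1,\dots,x_n$ are all nonzero. A segment with regular endpoints contains only finitely many other points that are not regular. So derivative bounds at regular points can be integrated along it.

Let $\chi$ be $g$ or $f(\cdot+\varepsilon)$ with $\varepsilon>0$, and let $\beta=(\chi')^{1/p}$. At a regular point put $I_k=[\tau_{k+1},\tau_k]$ and $\xi_k=|(J_\chi x)_k|$. Then

$$\xi_k^p=\int_{I_k}\beta^p\ \ge\ \frac{|x_k|^p\chi'(\tau_k)}{2\alpha}.$$

For $f(\cdot+\varepsilon)$ the inequality follows from concavity. For $g$ it holds because the slope of the chord over $I_k$ is at least $g(\tau_k)/\tau_k$.

View $\xi_k$ as a function of $|x_k|$ and $\tau_{k+1}$. The last inequality and Hölder's inequality give

$$\frac{\partial\xi_k}{\partial|x_k|}=\chi'(\tau_k)\Big(\frac{|x_k|}{\xi_k}\Big)^{p-1}\le2\alpha\,\beta(\tau_k),$$

$$\Big|\frac{\partial\xi_k}{\partial\tau_{k+1}}\Big|=\xi_k^{1-p}\Big|\int_{I_k}\beta^{p-1}\beta'\Big|\le\Big(\int_{I_k}|\beta'|^p\Big)^{1/p}\qquad(k<n).$$

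Therefore, for $h\in E_n$,

$$\|J_\chi'(x)h\|^p\le C\sum_{k\le n}\chi'(\tau_k)|h_k|^p+C\sum_{k<n}|\tau_{k+1}'(x)h|^p\int_{I_k}|\beta'|^p, \tag{25}$$

where $\tau_k'(x)h=p\sum_{j\ge k}|x_j|^{p-1}\operatorname{sgn}(x_j)h_j$.

*Step 3. The modulus of $J_f$.* Take $\chi=f(\cdot+\varepsilon)$. Then $\chi'\le f(\varepsilon)/\varepsilon$, and Hölder's inequality gives $|\tau_{k+1}'(x)h|^p\le p^p\tau_{k+1}^{p-1}\|h\|^p$. By (22), $f(\tau)\le f(\varepsilon)(\tau/\varepsilon)^{1/\alpha}$ for $\tau\ge\varepsilon$. So (24) and (25) yield

$$\|J_\chi'(x)\|^p\le C\,\frac{f(\varepsilon)}\varepsilon+C\int_\varepsilon^\infty\frac{f(\tau)}{\tau^2}\,d\tau\le C\,\frac{f(\varepsilon)}\varepsilon.$$

By concavity, every increment of $\chi$ is at most the corresponding increment of $f$. Using $(u^{1/p}-w^{1/p})^p\le u-w$ for $u\ge w\ge0$ and telescoping, we get

$$\|J_fx-J_\chi x\|^p\le f(\tau_1)-f(\tau_1+\varepsilon)+f(\varepsilon)\le f(\varepsilon).$$

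For distinct regular $x,y\in E_n$, choose $\varepsilon=\|x-y\|^p$. The last two estimates give

$$\|J_fx-J_fy\|^p\le Cf(\|x-y\|^p). \tag{26}$$

This extends to $E_n$ by continuity, and to $\ell_p$ by truncation and Fatou's lemma.

Now define

$$\Phi(x)=\|x\|\,J_f\Big(\frac x{\|x\|}\Big),\qquad\Psi(x)=\|x\|\,J_g\Big(\frac x{\|x\|}\Big),\qquad\Phi(0)=\Psi(0)=0.$$

These maps are mutually inverse, odd and positively homogeneous. They preserve the norm and each $E_n$.

Let $0<\|y\|\le\|x\|\le\rho$ with $\rho\ge1$, and put $t=\|x-y\|$. The normalizations of $x$ and $y$ are at distance at most $2t/\|y\|$. By (23), (26) and the concavity of $\omega$,

$$\|\Phi(x)-\Phi(y)\|\le t+C\|y\|\,\omega(2t/\|y\|)\le t+C\rho\,\omega(2t/\rho)\le C\rho\,\omega(t). \tag{27}$$

The resulting bound also holds for $y=0$.

*Step 4. The derivative of $\Psi$.* Let $x\in E_n$ be regular with $\|x\|=1$. For $h\in E_n$ put

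$$\nu(h)=\|P_{n-1}h\|+|x_n|^{p-1}|h_n|.$$

Then $|\tau_k'(x)h|\le p\,\nu(h)$ for every $k$.

Take $\chi=g$ in (25). By (21), $g'(\tau_k)\le C$ and $g'(\tau_n)\le C|x_n|^{p(p-1)}$. By (21) and (24), $\int_0^1|\beta'|^p\le C$. Hence $\|J_g'(x)h\|\le C\nu(h)$.

With $\mu=\tau_1'(x)h/p$ we have

$$\Psi'(x)h=\mu J_gx+J_g'(x)(h-\mu x).$$

Here $|\mu|\le\nu(h)$ and $\nu(x)\le2$, so $\|\Psi'(x)h\|\le C\nu(h)$. By homogeneity, at every regular $x\in E_n$,

$$\|\Psi'(x)h\|\le C\Big(\|P_{n-1}h\|+\Big(\frac{|x_n|}{\|x\|}\Big)^{p-1}|h_n|\Big). \tag{28}$$

*Step 5. The operator.* Put $\varphi(0)=0$ and

$$\varphi(x)=\|x\|^{1-p}\sum_k|x_k|^p\operatorname{sgn}x_k,\qquad S(x)=(\varphi(x),x_1,x_2,\dots),\qquad T=S\circ\Phi.$$

We have $|\varphi(x)|\le\|x\|$ and, for $x\ne0$,

$$\frac{\partial\varphi}{\partial x_k}=\Big(\frac{|x_k|}{\|x\|}\Big)^{p-1}\Big(p-(p-1)\operatorname{sgn}(x_k)\frac{\varphi(x)}{\|x\|}\Big). \tag{29}$$

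The last factor lies between $1$ and $2p-1$. By Hölder's inequality, $\varphi$ and $S$ are Lipschitz. Together with (27), this proves (a).

For (b), let $x,y\in E_n$ be regular. Put $z=(y_1,\dots,y_{n-1},x_n)$ and $d=\|P_{n-1}(x-y)\|$. By (28) and the Lipschitz property of $\varphi$,

$$\|\Psi(x)-\Psi(z)\|+|\varphi(x)-\varphi(z)|\le Cd.$$

On the segment from $z$ to $y$ only the last coordinate changes. There (28) and (29) give $\|\partial\Psi/\partial x_n\|\le C\,\partial\varphi/\partial x_n$, so

$$\|\Psi(z)-\Psi(y)\|\le C|\varphi(z)-\varphi(y)|.$$

Since $P_nS(x)=(\varphi(x),x_1,\dots,x_{n-1})$, we conclude that

$$\|\Psi(x)-\Psi(y)\|\le C\big(d+|\varphi(x)-\varphi(y)|\big)\le C\|P_nS(x)-P_nS(y)\|.$$

By continuity this holds for all $x,y\in E_n$. Replacing $x,y$ by $\Phi(x),\Phi(y)$ proves (b).

The range of $T$ equals that of $S$, which is the graph $\{y:y_1=\varphi(y_2,y_3,\dots)\}$. This proves (c). Finally $T(e_n)=e_1+e_{n+1}$, which together with (b) gives (d). ∎

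Combining Theorems 2 and 3, we arrive at the main result.

**Theorem 4.**

(a) *Let $E=\hat E=\ell_p$, $1<p<\infty$, with the coordinate projections. Alternatively, let $p=2$, let $E=\hat E$ be an infinite dimensional separable Hilbert space, and let $P_n$ be the orthogonal projections onto any increasing finite dimensional subspaces $E_n$ with dense union. For a modulus $\omega$, the following are equivalent.*

- (i) *Every $T:E\to E$ of local modulus $\omega$ that satisfies* (5) *has a zero.*
- (ii) *The projection method converges for every such $T$.*
- (iii) *Condition* (7) *holds.*

(b) *Let $E=\hat E=L_r[0,1]$, $1<r<\infty$, and $\omega(t)=t^\lambda$, $0<\lambda\le1$. Statements* (i) *and* (ii) *hold for all $E_n,P_n$ satisfying* (3) *if and only if $\lambda\ge1/\min(r,2)$.*

**Proof.** (a) Theorem 2 with $q=p$ shows that (iii) implies (ii), and (ii) contains (i). If (iii) fails, the operator $x\mapsto T(x)-e_1$, with $T$ from Theorem 3, violates (i). In the Hilbert case we first choose an orthonormal basis such that each $E_n$ is spanned by an initial segment of it.

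(b) Put $q=\min(r,2)$. If $\lambda\ge1/q$, then (13) holds and Theorem 2 applies.

Let $\lambda<1/q$. The space $\ell_q$ is isomorphic to a complemented subspace of $L_r$ and to its own square. Hence $L_r$ is isomorphic to $\ell_q\oplus L_r$. On the first summand use the counterexample from (a), with the coordinate projections. On the second use the identity operator, with the Haar projections. The resulting operator has no zero, and (3), (5) and (6) are preserved by isomorphisms up to constants. ∎

**Remarks.**

(a) In Hilbert space, a modulus equal to $t^{1/2}(\log(1/t))^\theta$ near zero satisfies (7) exactly when $\theta\le1/4$. In $L_r$ with $r\ne2$ we have determined the critical power, but not the critical logarithmic factor.

(b) Suppose that (4) is solved approximately, for instance by (2) with $P=P_n$ and iterates in $E_n\cap U$. Suppose also that the computation reaches a point $z_n$ with $\|P_nT(z_n)\|\le\varepsilon_n$. Under the assumptions of Theorem 1 or Theorem 2, the condition $\varepsilon_n\to0$ suffices for $z_n$ to converge to a solution of (1). Under stability and continuity alone, no control of the projected residuals suffices. In Theorem 3 they all vanish, and the points $z_n=e_n$ are bounded, yet the equation has no solution.

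(c) The condition on $P_n^*$ cannot be dropped from Theorem 1. For $p=1$ the shift becomes the linear operator $S(x)=(\sum_kx_k,x_1,x_2,\dots)$ on $\ell_1$. It satisfies (5) with $c=1/2$ and is not onto.

(d) At the other end of the scale, when $\hat E=c_0$, continuity of $T$ suffices together with (3), (5) and (8). To see this, repeat the proof of Theorem 1 with the given norm. For small $s$, continuity at $a$ shows that $w_n=T(u_n)-T(a)-sv$ is weakly null with $\limsup\|w_n\|\le\|y\|/2$. In $c_0$ this implies

$$\limsup\|y+sv+w_n\|\le\max\{\|y\|-s,\ \|y\|/2\},$$

which again contradicts (10).
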